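\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Optimal control of a long cascade of large dams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ identical dams of capacity $L$ in series on a river, where $N\to\infty$ and $L/\ln^2N\to\infty$. The dams have independent Poisson demands and compound Poisson inflows with an exponential moment, and water can be moved only downstream. At critical load, the least rates of shortage and of overflow are asymptotic to $\kappa\sigma^2L^{-1}\ln^{3/2}N$. Here $\sigma^2$ is the variance rate of the net inflow of one dam and $\kappa$ is a universal constant. We minimize the damage costs, normalized to this order, plus an arbitrary continuous level-dependent water cost, over the demand rate and over all operating rules. The limit is a convex problem in two variables, written in terms of the lemniscatic integral. Its solution is unique and is achieved without forecasts. The classical rule for dams in series minimizes both losses. However, near critical load it leaves all but a vanishing fraction of the dams almost full or almost empty, and it is not asymptotically optimal for any strictly convex water cost.
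\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

A \textit{cascade} consists of $N$ dams of integer capacity $L$, numbered $1,\ldots,N$ in the direction of the current. Each dam is fed by its own compound Poisson stream. Batches arrive at rate $\lambda$, and their sizes are distributed as a positive integer-valued random variable $\varsigma$ with $\E e^{z\varsigma}<\infty$ for some $z>0$. Demands for one unit of water arrive at each dam in a Poisson stream of rate $\mu$. All $2N$ streams are independent. Let $X_i(t)$ be the inflow minus the demand at dam $i$ up to time $t$, and let $\rho_1=\lambda\E\varsigma/\mu$ be the load. Throughout the paper $\lambda$ and the law of $\varsigma$ are fixed, and
\begin{equation}\label{regime}
N\to\infty,\qquad L/\ln^2N\to\infty .
\end{equation}

Link $n$, $0<n<N$, leads from dam $n$ to dam $n+1$. Link $0$ brings emergency water to the first dam, and link $N$ discharges water from the last one. The dams are initially empty. An \textit{operating rule} is any family of nonnegative, nondecreasing, right-continuous processes $F_0,\ldots,F_N$, the cumulative flows through the links, for which the levels
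\[
V_i(t)=X_i(t)+F_{i-1}(t)-F_i(t)
\]
remain in $[0,L]$. We call $F_0$ the \textit{shortage} and $F_N$ the \textit{overflow}, and denote their long-run rates by $p_1$ and $p_2$. A demand left unserved at dam $i$ can be recorded as emergency water passing at once through links $0,\ldots,i-1$. Water dumped on the way can be recorded similarly. A rule may depend on the future of the streams. If it does not, it is called \textit{nonanticipating}.

The \textit{classical rule} for dams in series (see Lund and Guzman \cite{LG}) keeps water as far upstream as possible. A unit arriving at dam $i$ is stored in the first of the dams $i,i+1,\ldots,N$ that is not full, and overflows if there is none. A demand at dam $i$ is served by the first of the dams $i,i-1,\ldots,1$ that is not empty, and is a shortage if there is none.

Put
\begin{equation}\label{Gamma}
\sigma^2=\lambda(\E\varsigma^2+\E\varsigma),\qquad
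\Gamma=\frac{\sigma^2\ln^{3/2}N}{L},\qquad
C_N=\frac{N(\lambda\E\varsigma-\mu)}{\Gamma}.
\end{equation}
A unit of shortage costs $J_1=j_1/\Gamma$ and a unit of overflow costs $J_2=j_2/\Gamma$, where $j_1,j_2>0$. The water cost at level $V$ is $c(V/L)$, where $c$ is any continuous function on $[0,1]$. We want to choose $\mu$ and the rule so as to minimize
\begin{equation}\label{J}
J=\limsup_{t\to\infty}\frac1t\,\E\left[J_1F_0(t)+J_2F_N(t)+\frac1N\sum_{i=1}^N\int_0^tc\Big(\frac{V_i(t')}L\Big)\,dt'\right].
\end{equation}
The normalization by $\Gamma$ turns out to make the damage costs and the water costs comparable.

For one large dam, a problem of this form was posed and studied by Abramov \cite{A07,A09,A18}. In those papers the damage costs are proportional to $L$, only the load is chosen, and the water costs, when present, are non-increasing. The optimal load is $1+O(1/L)$, and the losses have order $1/L$. The dam there has a general outflow distribution and a second outflow regime above the upper level, so each of our dams is simpler. The difficulty here comes from their interaction. Operating rules for cascades have been derived by marginal arguments \cite{LG}, and large cascades are treated numerically, for example by decomposition \cite{PCCL}. Kanoria, Montanari, Tse and Zhang \cite{KMTZ} studied linear controls for lattices of storages with two-way transmission. We know of no earlier sharp asymptotic result for a long cascade with one-way transfers.

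Three questions are answered below.

\smallskip
$\bullet$ How much water must a long cascade lose?

$\bullet$ Which levels can be maintained, and which ones does the classical rule produce?

$\bullet$ Which load and rule are optimal, and how do they depend on $c$?

\smallskip
The answers are expressed through one function. Let $\alpha\in(0,\infty)$ be the constant of Otto, Palmieri and Wagner \cite{OPW}, recalled in Lemma \ref{OPW}. We know no closed form for it. Let $\varpi=2\int_0^1(1-z^4)^{-1/2}dz$ be the lemniscate constant, and put
\begin{equation}\label{Psi}
\kappa=4\varpi\Big(\frac\alpha3\Big)^{3/2},\qquad
\Psi(y)=\frac1\varpi\int_1^{y/\kappa}\frac{dz}{\sqrt{z^4-1}},\quad y\ge\kappa .
\end{equation}
The function $\Psi$ is strictly concave and increases from $0$ to $\frac12$. Under \eqref{regime} we obtain the following.

(i) At critical load the least values of $p_1$ and $p_2$ are asymptotic to $\kappa\Gamma$ (Theorem \ref{loss}). For comparison, $N$ isolated dams lose about $N\sigma^2/(2L)$, and a single dam with the pooled inflow and capacity loses about $\sigma^2/(2L)$. Thus the impossibility of moving water upstream costs a factor of order $\ln^{3/2}N$.

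(ii) For bounded $C_N$, a stretch of the river with mean flow $y\Gamma$ must asymptotically have its mean level between $(\frac12-\Psi(y))L$ and $(\frac12+\Psi(y))L$ (Lemma \ref{necessary}). With any positive margin in this condition, a nonanticipating rule holds almost every dam near a prescribed level (Lemma \ref{tracking}). In contrast, the classical rule leaves almost every dam nearly full or nearly empty (Theorem \ref{levels}).

(iii) Let $\hat c$ be the largest convex minorant of $c$. The infimum of $J$ converges to the minimum over $y_1,y_2\ge\kappa$ of
\begin{equation}\label{cJ}
\cJ(y_1,y_2)=j_1y_1+j_2y_2+\int_0^1\bar c\big((1-x)y_1+xy_2\big)\,dx,
\end{equation}
where
\[
\bar c(y)=\min\{\hat c(\tfrac12+u):|u|\le\Psi(y)\}.
\]
The minimizer is unique, and $C_N\to y_2-y_1$ along every asymptotically optimal sequence. Knowledge of the future does not change the limit (Theorem \ref{main}).

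\smallskip
The proofs rest on a representation of the flows by paths in the time--river plane. It connects the cascade with the exponent $3/4$ found for planar matchings by Shor \cite{Shor} and Leighton and Shor \cite{LS}, and for lattice animals by Ding and Wirth \cite{DW}. We use one estimate from \cite{DW} and one limit theorem from \cite{OPW}. The idea of splitting the scales into blocks, and replacing the length of a curve by a Dirichlet energy in each block, comes from \cite{OPW,OP,COP}. Those papers treat the Dirichlet energy and Euclidean length. Our paths pay only for vertical motion, so the cost function changes its shape from block to block. This change produces the function $\Psi$. The proof of Theorem \ref{levels} uses an idea of Aaronson \cite{Aar}: sums of a stationary sequence cannot grow superlinearly at a regular rate.

Section \ref{Method} introduces the paths and their Gaussian approximation, and Section \ref{Paths} finds the asymptotic weight of the best path. The rates $p_1$ and $p_2$ are studied in Section \ref{Rates}, and the stationary levels in Section \ref{Levels}. Section \ref{Solution} solves the control problem, and Section \ref{Example} works out linear costs.

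\section{Methodology of analysis}\label{Method}

From now on, water is measured in units of $L$ and time in units of $L/\Gamma$. Then $0\le V_i\le1$, and the flow rate $\Gamma$ becomes $1$. The process $X_i$ has drift $\theta=C_N/N$, and its variance per unit time is
\[
\eps^2=\frac{\lambda\E\varsigma^2+\mu}{\sigma^2\ln^{3/2}N}.
\]
If $C_N$ is bounded, then $\eps^{4/3}\ln N\to1$. The letter $K$ denotes constants that may change from line to line.

\subsection{Operating rules and paths}
Put $S_n=X_1+\cdots+X_n$, $S_0=0$, and
\[
\varphi_n(t)=F_0(t)-\sum_{i\le n}\big(V_i(t)-\tfrac12\big),\qquad 0\le n\le N .
\]
The difference $\varphi_n+S_n-F_n$ does not depend on $t$. Hence the constraints on a rule say exactly that
\begin{equation}\label{feasible}
|\varphi_n-\varphi_{n-1}|\le\tfrac12\quad\text{and}\quad\varphi_n+S_n\ \text{is nondecreasing}.
\end{equation}

A \textit{path} is an integer-valued step function $h$ on an interval $[t_0,t_1]$, with finitely many jumps and arbitrary values at the jump points. In particular, it may jump at $t_0$ and at $t_1$. Its total variation is denoted by $\TV(h)$. The \textit{weight} of a path with values in $[0,N]$ is
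\[
\cA(h)=-\sum_{i=1}^N\int_{(t_0,t_1]}\mathbf 1\{i\le h(t-)\}\,dX_i(t)-\tfrac12\TV(h).
\]

\begin{lem}\label{cut}
For every rule,
\begin{equation}\label{cuteq}
\varphi_n(t_1)\ge\sup_{h:\,h(t_1)=n}\big[\varphi_{h(t_0)}(t_0)+\cA(h)\big].
\end{equation}
For the classical rule equality holds. Consequently, the classical rule minimizes $F_n(t)$ for all $n$ and $t$ simultaneously.
\end{lem}

\begin{proof}
To obtain \eqref{cuteq}, use the second property in \eqref{feasible} while $h$ is constant, and the first one when it jumps.

Under the classical rule, $\varphi$ is constant between arrivals of batches or demands. A batch $b$ at dam $i$ increases $F_n$ by $(b-\sum_{k=i}^n(1-V_k))^+$ for $n\ge i$. A demand $b$ at dam $i$ increases $F_n$ by $(b-\sum_{k=n+1}^iV_k)^+$ for $n<i$. In both cases these are the least nonnegative increments that keep all levels in $[0,1]$. Thus $\varphi(t)$ is the least $\frac12$-Lipschitz majorant of $\varphi(t-)-\Delta S(t)$:
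\[
\varphi_n(t)=\max_m\big[\varphi_m(t-)-\Delta S_m(t)-\tfrac12|m-n|\big].
\]
Equality in \eqref{cuteq} follows by induction over the arrivals. The last statement follows by comparison from the common initial state.
\end{proof}

\subsection{Gaussian approximation}
Let $W$ be white noise on $\mathbb R^2$, and let $B_i(t)=W([0,t]\times(i-1,i])$. For a step function $h$, let $W(h)$ be the noise in the region between the time axis and the graph of $h$, counted negatively where $h<0$. For a path on $[t_0,t_1]$ put $W^\circ(h)=W(h)-W(h(t_1))$, where $h(t_1)$ is regarded as a constant function on $[t_0,t_1]$.

We use the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} in the following form. A centred L\'evy process with an exponential moment can be coupled with a Brownian motion of the same variance so that their uniform distance on $[0,t]$ exceeds $K\ln(t+2)+x$ with probability at most $Ke^{-x/K}$.

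Suppose that $C_N$ is bounded. Apply the theorem to each inflow process and to each time-changed Poisson demand process. With probability at least $1-(NL)^{-20}$ we obtain
\begin{equation}\label{KMT}
\max_i\sup_{t\le N}|X_i(t)-\theta t+\eps B_i(t)|\le e_N:=\frac{K\ln(NL)}L .
\end{equation}
By \eqref{regime}, $e_N\ln N\to0$. On this event, every path $h$ with values in $[0,N]$, defined on $[t_0,t_1]\subset[0,N]$ and with $h(t_1)=n$, satisfies
\begin{multline}\label{approx}
\cA(h)+S_n(t_1)-S_n(t_0)\\
=\eps W^\circ(h)-\tfrac12\TV(h)-\theta\int_{t_0}^{t_1}(h-n)\,dt+O\big(e_N\TV(h)\big).
\end{multline}
Indeed, the functions $\mathbf 1\{i\le h(t-)\}-\mathbf 1\{i\le n\}$, $1\le i\le N$, are nonzero on at most $\TV(h)$ intervals in total. Each interval contributes an error of at most $2e_N$.

\section{Asymptotic theorem for the weights of paths}\label{Paths}

This section concerns the white noise only. The time horizon $d$ tends to infinity, and
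\[
\tau=\eps^{4/3}\ln d
\]
stays in a fixed compact subset of $(0,\infty)$. An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has probability $o(d^{-p})$ for every $p$. The same term is used with other large parameters in place of $d$.

\subsection{Preliminaries}

\begin{lem}[Otto, Palmieri and Wagner {\cite[Theorem 2]{OPW}}]\label{OPW}
Let $\beta_1,\beta_2,\ldots$ be independent two-sided standard Brownian motions. There is $\alpha\in(0,\infty)$ such that, as $M\to\infty$ through the powers of $2$,
\[
\frac1{M\ln M}\max_k\Big[\sum_{x=1}^{M-1}\beta_x(k(x))-\frac12\sum_{x=1}^M(k(x)-k(x-1))^2\Big]\to\alpha
\]
in probability. The maximum is over real $k(0),\ldots,k(M)$ with $k(0)=k(M)=0$, and it is attained.
\end{lem}

If the first sum is multiplied by $\eps$ and the second by $\chi>0$, then Brownian scaling multiplies the maximum, in law, by $\eps^{4/3}\chi^{-1/3}$.

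\begin{lem}[Ding and Wirth {\cite[Proposition 2.2 and (11)]{DW}}]\label{DW}
Let $\xi_z$ be independent standard normal variables. There is an absolute constant $K$ such that w.o.p., as $n\to\infty$,
\[
\Big|\sum_{z\in E}\xi_z\Big|\le K(\ln n)^{3/4}|\partial E|\qquad\text{for all }E\subset\{1,\ldots,n\}^2 .
\]
Here $\partial E$ is the edge boundary of $E$ in $\mathbb Z^2$.
\end{lem}

The cited statement is for connected sets, and the general case follows by summing over components.

We also use Dudley's entropy bound and Borell's inequality \cite{AT}. The latter says that a supremum of Gaussian variables with variances at most $\sigma_0^2$ deviates from its median by more than $x$ with probability at most $2e^{-x^2/(2\sigma_0^2)}$. A standard consequence is that w.o.p.
\begin{equation}\label{rect}
|W(\Pi)|\le(\ln d)^{2/3}\big(|\Pi|+d^{-20}\big)^{1/2}
\end{equation}
for all rectangles $\Pi\subset[-d^3,d^3]^2$ with sides parallel to the axes. Note that $\eps(\ln d)^{2/3}\to0$.

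Let $f(u)=\Psi^{-1}(|u|)$ for $|u|<\frac12$, and $f(u)=\infty$ otherwise. Differentiation of \eqref{Psi} gives
\[
f(0)=\kappa,\qquad f''=\frac{2\varpi^2}{\kappa^2}f^3=\Big(\frac{3f}{2\alpha}\Big)^3 .
\]
For $t>0$ define
\begin{equation}\label{Lambda}
\Lambda_t(v)=\sup_{|u|<1/2}\big[uv-t^{3/2}f(u)\big]\le\tfrac12|v| .
\end{equation}
This function is smooth in $(t,v)$ and even in $v$. At the maximizing $u$ we have $\partial_t\Lambda_t=-\frac32t^{1/2}f(u)$ and $\Lambda_t''=1/(t^{3/2}f''(u))>0$. Therefore
\begin{equation}\label{flow}
\partial_t\Lambda_t(v)=-\alpha\,\Lambda_t''(v)^{-1/3}.
\end{equation}
This equation is a form of the affine curve shortening flow \cite{ST}, but no theory of that flow is needed.

\subsection{Estimates for the noise between two paths}

\begin{lem}\label{strips}
Let $\beta_1,\ldots,\beta_n$ be independent standard Brownian motions, and let $b>0$. W.o.p., as $n\to\infty$, all finite unions of intervals $E_1,\ldots,E_n\subset[0,nb]$ satisfy
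\[
\Big|\sum_i\int_{E_i}d\beta_i\Big|\le K(\ln n)^{3/4}\big(b^{1/2}\nu+b^{-1/2}\Delta\big).
\]
Here $K$ is absolute, $\nu$ is the total number of endpoints of the intervals, and $\Delta=\sum_{i=0}^n|E_i\triangle E_{i+1}|$ with $E_0=E_{n+1}=\varnothing$.
\end{lem}

\begin{proof}
By scaling we may take $b=1$. W.o.p. each $\beta_i$ oscillates by at most $(\ln n)^{3/4}$ on every unit interval. Rounding all endpoints down to integers therefore changes the sum by at most $\nu(\ln n)^{3/4}$. The rounded sets form a lattice set with at most $3\nu+\Delta$ boundary edges, and Lemma \ref{DW} applies.
\end{proof}

Let $h$ and $g$ be paths on a common subinterval of $[0,d]$, with the same terminal value and with $|h|,|g|\le d^2$. Apply Lemma \ref{strips}, with $n$ of order $d^3$, to the sets $\{t:g(t)<i\le h(t)\}$ and to the sets with $g$ and $h$ interchanged. Here $\nu\le3(\TV(h)+\TV(g))$ and $\Delta\le2|\{h\ne g\}|$. For a given $b$ bounded away from $0$ and $\infty$ we find that w.o.p., for all such pairs,
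\begin{equation}\label{loop}
\eps|W(h)-W(g)|\le K\tau^{3/4}\Big(b^{1/2}\big(\TV(h)+\TV(g)\big)+b^{-1/2}|\{h\ne g\}|\Big).
\end{equation}
Fix $\eta>0$, take $g$ constant, and choose $b$ so that $K\tau^{3/4}b^{1/2}=\eta$. With a new absolute constant $K$,
\begin{equation}\label{apriori}
\eps W^\circ(h)\le\eta\TV(h)+K\tau^{3/2}\eta^{-1}(t_1-t_0).
\end{equation}

\begin{cor}\label{short}
Let $\eps^{4/3}\ln N\to1$, and fix $\eta>0$ and $\gamma\in(0,1]$. W.o.p., as $N\to\infty$, every path with values in $[0,N]$, defined on $[t_0,t_1]\subset[0,N]$ with $t_1-t_0\le N^\gamma$, satisfies
\[
\eps W^\circ(h)\le\eta\TV(h)+K_0\gamma^{3/2}\eta^{-1}(t_1-t_0).
\]
The constant $K_0$ is absolute.
\end{cor}

\begin{proof}
By \eqref{apriori} with $d=N$ and $\eta/2$ in place of $\eta$, we have $\eps W^\circ(h)\le\eta\TV(h)$ whenever $\TV(h)>N^{2\gamma}$. For the other paths use \eqref{apriori} with $d=2N^\gamma$, in polynomially many integer translates of the box.
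\end{proof}

We shall remove steep parts of paths by the Calder\'on--Zygmund stopping procedure. Given $\varrho>0$ and a function $h$ on an interval, call a closed dyadic subinterval \textit{steep} if the variation of $h$ on it exceeds $\varrho/2$ times its length. The \textit{$\varrho$-truncation} $\tilde h$ is obtained by replacing $h$ by its chord on each maximal steep interval.

Suppose that the chord of the whole interval has slope at most $\varrho$ in absolute value. The parent of a maximal steep interval is not steep, so $\tilde h$ is $\varrho$-Lipschitz. Its end values are those of $h$. The union $\mathcal B$ of the steep intervals has length at most $2\TV(h)/\varrho$. There are two cases of interest.

If $h$ is a path, then $\tilde h$ is piecewise linear with integer values at its break points. Hence $\lfloor\tilde h\rfloor$ is a path of variation $\TV(\tilde h)\le\TV(h)$ that equals $h$ outside $\mathcal B$.

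Next let $k$ be as in Lemma \ref{OPW}, interpolated linearly. Then $\mathcal B$ is a union of unit intervals. By the Cauchy--Schwarz inequality, the length of $\mathcal B$ is at most $4\varrho^{-2}\int k'^2$, and the variation of $k$ on $\mathcal B$ is at most $2\varrho^{-1}\int k'^2$. Write $\beta(k)=\sum_x\beta_x(k(x))$. Apply Lemma \ref{strips}, with $n=M^5$ and $b=1$, to the intervals between $k(x)$ and $\tilde k(x)$. W.o.p., for all $k$ with $|k|\le M^4$,
\begin{equation}\label{trunc}
|\beta(k)-\beta(\tilde k)|\le K_\varrho(\ln M)^{3/4}\int_0^Mk'^2 .
\end{equation}
By Jensen's inequality, truncation does not increase $\int\Phi(k')$ for any convex $\Phi$.

\subsection{Passage from one scale to the next}
Fix an integer $q$ and $\tau_0\in(0,1]$, and put $\delta=\tau/q$. Let $M$ be the largest power of $2$ with $M^q\le d$, so that $\eps^{4/3}\ln M=\delta+o(1)$. Put
\[
r_j=dM^{j-q},\qquad\Lambda^j=\Lambda_{\tau_0+j\delta},\qquad 0\le j\le q .
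\]
Then $1\le r_0<2^q$ and $r_q=d$. The intervals $[lr_j,(l+1)r_j]\subset[0,d]$ are called \textit{$j$-intervals}. For a continuous function $g$, let $W_j(g)$ be the value of $W$ on the step function that equals $g(lr_j)$ on $[lr_j,(l+1)r_j)$.

Let $I$ be a $j$-interval with $j\ge1$, and let $\ell$ be an affine function on $I$ with slope $v$. Let $k$ vanish at the ends of $I$ and be affine on each $(j-1)$-interval. Define
\[
G(\ell,k)=\eps\big[W_{j-1}(\ell+k)-W_j(\ell)\big]-\int_I\big[\Lambda^{j-1}(v+k')-\Lambda^j(v)\big]dt,
\]
where the noise is taken over $I$ only.

\begin{lem}\label{block}
Fix $R,\varrho,\omega>0$ and $\tau_0$. If $q$ is large enough, then w.o.p. for all $j$ and $I$, and all $\ell$ with $|v|\le R$ and $|\ell|\le d^2$,
\begin{gather}
\sup_{|k'|\le2R}G(\ell,k)\le\omega\delta r_j,\label{b1}\\
\sup_{|k'|\le\varrho}G(\ell,k)\ge-\omega\delta r_j,\label{b2}\\
\eps|W_{j-1}(\ell)-W_j(\ell)|\le\omega\delta r_j.\label{b3}
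\end{gather}
\end{lem}

\begin{proof}
First fix $I$ and $\ell$. The variable $\eps[W_{j-1}(\ell)-W_j(\ell)]$ is centred Gaussian with variance at most $R\eps^2r_j^2$, so it is $o(r_j)$ in probability. Put
\[
\chi=(\Lambda^{j-1})''(v),\qquad
\Phi(z)=\Lambda^{j-1}(v+z)-\Lambda^{j-1}(v)-(\Lambda^{j-1})'(v)z .
\]
Rescale both axes by $r_{j-1}$ and use \eqref{flow}. We obtain
\begin{equation}\label{Gres}
\frac{G(\ell,k)}{r_j}=\frac1M\Big[\eps\beta(k)-\int_0^M\Phi(k')\Big]-\alpha\chi^{-1/3}\delta+O(\delta^2)+o(1),
\end{equation}
where the $\beta_x$ are as in Lemma \ref{OPW} and the error terms do not depend on $k$.

The parameter $\chi$ stays in a compact subset of $(0,\infty)$, and $\Phi(z)\ge z^2/K$ for $|z|\le2R$. Given a small $\zeta>0$, decrease $\varrho$ so that
\[
(1-\zeta)\chi z^2/2\le\Phi(z)\le(1+\zeta)\chi z^2/2\qquad(|z|\le\varrho).
\]
These choices do not depend on $q$, $j$ or $v$. Now take $q$ so large that \eqref{trunc} gives
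\[
\eps|\beta(k)-\beta(\tilde k)|\le\zeta\min\Big(\frac1K,\frac\chi2\Big)\int k'^2 .
\]
This is possible because $\eps(\ln M)^{3/4}=\delta^{3/4}+o(1)$.

If $|k'|\le2R$, then
\begin{align*}
\eps\beta(k)-\int\Phi(k')&\le\eps\beta(\tilde k)-(1-\zeta)\int\Phi(k')\\
&\le\eps\beta(\tilde k)-(1-\zeta)^2\frac\chi2\int\tilde k'^2 .
\end{align*}
For the opposite direction let $k$ maximize $\eps\beta(k)-(1+2\zeta)\frac\chi2\int k'^2$. With probability tending to one, $|\beta_x(z)|\le M(1+|z|)$ for all $x<M$ and all $z$. Since the maximum is nonnegative and $\int k'^2\ge\max|k|^2/M$, it follows that $|k|\le M^4$. Hence
\[
\eps\beta(\tilde k)-\int\Phi(\tilde k')\ge\eps\beta(k)-(1+2\zeta)\frac\chi2\int k'^2 .
\]
By Lemma \ref{OPW} and scaling, the maxima of the two quadratic functionals are $M\alpha\chi^{-1/3}\delta(1+O(\zeta))+o(M)$ in probability. Substitute this in \eqref{Gres}, taking $\zeta$ small and then $q$ large. We conclude that \eqref{b1}--\eqref{b3} hold with $\omega/2$ in place of $\omega$ with probability tending to one, uniformly in $j$, $I$ and $\ell$.

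The left-hand sides are suprema of Gaussian variables with variances at most $K\eps^2r_j^2$. By Borell's inequality, the bounds with $3\omega/4$ fail with probability at most $2\exp(-(\ln d)^{3/2}/K)$. They therefore hold w.o.p. for all $j$ and $I$ and for all $\ell$ with end values in $d^{-20}\mathbb Z$; here we may work with $R+1$ in place of $R$. Finally, by \eqref{rect}, moving the end values of $\ell$ by at most $d^{-20}$ changes each left-hand side by $o(1)$.
\end{proof}

\subsection{The best path}

\begin{prop}\label{best}
Fix $A,\omega>0$. W.o.p., uniformly in $\tau$, the following statements hold for all integers $|m|\le Ad$.

\textup{(a)} Every path on $[0,d]$ from $m$ to $0$ with $\TV(h)\le Ad$ satisfies
\[
\eps W(h)-\tfrac12\TV(h)\le-d\Lambda_\tau(m/d)+\omega d .
\]

\textup{(b)} Some path on $[0,d]$ from $m$ to $0$ stays within $\omega d$ of its chord, has $\TV(h)=O(d)$, and satisfies
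\[
\eps W(h)-\tfrac12\TV(h)\ge-d\Lambda_\tau(m/d)-\omega d .
\]
\end{prop}

\begin{proof}
It is enough to obtain errors $K\omega d$, for small $\omega$, with $K$ depending only on $A$ and on the range of $\tau$. Choose $\tau_0$ so small that $|\Lambda_{\tau_0+\tau}-\Lambda_\tau|\le\omega$ on $[-A,A]$ and $\tau_0^{3/2}f(\frac12-\omega)\le\omega$. Choose $R\ge\max(A+1,\omega^{-2})$ so large that $(1+\tau)^{3/2}f(\frac12-\omega)\le\omega(R-1)$. Put $\varrho=\omega$, and take $q$ from Lemma \ref{block}.

Suppose that $g$ is $R$-Lipschitz, and that $h$ is a path with $|h-g|\le1$ and $\TV(h)\le Rd$. The difference $W(h)-W_0(g)$ is a signed sum of the noise in $O(d)$ rectangles of bounded area. By \eqref{rect},
\begin{equation}\label{round}
\eps W(h)=\eps W_0(g)+o(d).
\end{equation}
Also $\eps W_q(g)=o(d)$ when $g(0)=m$, since only one rectangle is involved.

(a) Let $g$ be the $R$-truncation of $h$. By \eqref{loop} with $b=1/R$,
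\[
\eps|W(h)-W(\lfloor g\rfloor)|\le KR^{-1/2}\TV(h)\le K\omega d .
\]
Let $g_j$ be the linear interpolation of $g$ on the $j$-intervals, and put
\[
A_j=\eps W_j(g)-\int_0^d\Lambda^j(g_j')\,dt .
\]
By \eqref{Lambda} and \eqref{round}, $\eps W(h)-\frac12\TV(h)\le A_0+K\omega d$. The difference $A_{j-1}-A_j$ is the sum of $G(g_j,g_{j-1}-g_j)$ over the $j$-intervals. Hence \eqref{b1} gives $A_0\le A_q+\omega\tau d$. Since $A_q=-d\Lambda_{\tau_0+\tau}(m/d)+o(d)$, part (a) follows.

(b) Let $g_q$ be the chord, and construct $g_{j-1}$ from $g_j$ as follows. On a $j$-interval where $|g_j'|\le R-1$, add a function $k$ with $|k'|\le\varrho$ and $G(g_j,k)\ge-2\omega\delta r_j$. It exists by \eqref{b2}. On the other $j$-intervals add nothing; these intervals then remain unchanged at all later steps. The function $g=g_0$ is $R$-Lipschitz and stays within $2\varrho d$ of the chord.

Let $j(t)$ be the largest $j\ge1$ with $|g_j'(t)|>R-1$, and let $j(t)=0$ if there is none. Summing the gains, and using \eqref{b3} on the unchanged intervals, we obtain
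\[
\eps W_0(g)-\int_0^d\Lambda^{j(t)}(g'(t))\,dt\ge-d\Lambda_\tau(m/d)-K\omega d .
\]
Take $|u|=\frac12-\omega$ in \eqref{Lambda}. By the choice of $\tau_0$ and $R$, we have $\Lambda^{j(t)}(g')\ge(\frac12-2\omega)|g'|-\omega$ almost everywhere.

The average of $\TV(\lfloor g+\xi\rfloor)$ over $\xi\in(0,1)$ equals $\TV(g)$. So for some $\xi$, the path $h=\lfloor g+\xi\rfloor$ has $\TV(h)\le\TV(g)$. It leads from $m$ to $0$, and by \eqref{round},
\[
\eps W(h)-(\tfrac12-2\omega)\TV(h)\ge-d\Lambda_\tau(m/d)-K\omega d .
\]
Together with \eqref{apriori} for $\eta=\frac14$, this gives $\TV(h)\le Kd$ with $K$ independent of $\omega$. The term $2\omega\TV(h)$ can thus be included in the error.
\end{proof}

\section{Asymptotic theorems for the rates $p_1$ and $p_2$}\label{Rates}

\subsection{A condition satisfied by every rule}
Consider any rule for which $\E F_0(t)=O(t)$ as $t\to\infty$. Choose times $t_k\to\infty$ along which
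\begin{equation}\label{averages}
\frac{\E F_0(t_k)}{t_k}\to p_1,\qquad
\frac1{t_k}\int_0^{t_k}\E V_i(t)\,dt\to a_i\quad(1\le i\le N).
\end{equation}
Since the levels are bounded, $\E F_n(t_k)/t_k\to p_1+n\theta$. In particular, $p_2=p_1+C_N$.

\begin{lem}\label{necessary}
Suppose that $C_N\to C$ and $p_1\to y_1$, and that the functions $x\mapsto a_{\lceil xN\rceil}-\frac12$ converge weakly in $L^2(0,1)$ to $u$. Then $f(u(x))\le y_1+Cx$ for almost all $x$.
\end{lem}

\begin{proof}
Let $x\in(0,1)$ be a Lebesgue point of $u$, let $v\in\mathbb R$, and let $T>0$ be small. Put $d=TN$, $n=\lfloor xN\rfloor$ and $m=\lfloor(x-vT)N\rfloor$. Let $H(t)$ be the supremum of $\cA(h)+S_n(t+d)-S_n(t)$ over the paths on $[t,t+d]$ from $m$ to $n$. Its law does not depend on $t$.

The path that jumps to $n$ at once shows that $H(t)\ge-|n-m|/2$. Proposition \ref{best}(b) and \eqref{approx} therefore give
\[
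\liminf_{N\to\infty}\frac{\E H(0)}N\ge-T\Lambda_1(v)-|Cv|T^2 .
\]
By Lemma \ref{cut},
\[
F_n(t+d)-F_n(t)\ge\varphi_m(t)-\varphi_n(t)+H(t).
\]
Take expectations, average over $t\in[0,t_k-d]$, and let $k\to\infty$. Then divide by $N$ and let $N\to\infty$. The result is
\[
T(y_1+Cx)\ge\int_{x-vT}^xu(x')\,dx'-T\Lambda_1(v)-|Cv|T^2 .
\]
Letting $T\to0$ gives $y_1+Cx\ge u(x)v-\Lambda_1(v)$. The supremum of the right-hand side over $v$ is $f(u(x))$.
\end{proof}

\subsection{A rule that maintains prescribed levels}
The next lemma is a converse of Lemma \ref{necessary}. It controls individual dams, and not only averages over long stretches.

\begin{lem}\label{tracking}
Let $C_N\to C$, $y(x)=y_1+Cx$ and $\eta>0$. Let $u$ be continuous on $[0,1]$, with $f(u(x))+3\eta\le y(x)$ for all $x$. Suppose that the target levels $a_i=a_i(N)$ satisfy $|a_i-\frac12|\le\frac12-3\eta$ and
\begin{equation}\label{targets}
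\Big|\sum_{m<i\le n}\big(a_i-\tfrac12-u(i/N)\big)\Big|\le(n-m)^{1/2}\ln N,\qquad0\le m<n\le N .
\end{equation}
Then there are nonanticipating rules for which $p_1\to y_1$ and
\[
\lim_{N\to\infty}\lim_{t\to\infty}\frac1{Nt}\sum_{i=1}^N\int_0^t\E|V_i(t')-a_i|\,dt'=0 .
\]
\end{lem}

\begin{proof}
\textit{Step 1. The rule.} The rule works in periods of length $TN$, where $T\in(0,1]$ is a small constant chosen in Step 3. At time $0$ the dams are filled to the levels $a_i$, and every period starts from these levels. We count time and flows from the start of the current period. Put
\begin{gather*}
w_n=\sum_{i\le n}(a_i-\tfrac12),\qquad
Y_n(t)=\sum_{i\le n}\int_0^te^{-(t-t')/(n-i+1)}\,d\big(X_i(t')-\theta t'\big),\\
\psi_n(t)=y_1t-w_n-Y_n(t).
\end{gather*}
The process $\psi$ is a plan for $\varphi$. Under this plan, link $n$ passes on a fluctuation that occurred at dam $i$ with a mean delay $n-i+1$. The plan may violate \eqref{feasible}, so we correct it by setting
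\begin{equation}\label{rule}
\varphi_n(t)=\sup\Big\{\min\big(\psi_{h(t_0)}(t_0),(y_1+1)N\big)+\cA(h)\Big\}.
\end{equation}
The supremum is over $0\le t_0\le t$ and the paths on $[t_0,t]$ with $h(t)=n$.

A path can be made to jump at its end, and it can be continued as a constant. Hence \eqref{feasible} holds. Also $\varphi_n(0)=-w_n$, so \eqref{rule} defines a nonanticipating rule. At the end of the period we raise $\varphi_n$ to $\Xi-w_n$, where
\[
\Xi=\max_m\big(\varphi_m(TN)+w_m\big).
\]
This restores the levels $a_i$. The periods are independent and identically distributed, and the shortage in one period is $\Xi$.

\smallskip
\textit{Step 2. Fluctuations of the plan.} Write $s=\ln N$ and $Z_n=Y_n-Y_{n-1}$. Let $Q_n$ be the sum defining $Y_n$ with its $i$th term divided by $n-i+1$. Then
\[
dY_n=dS_n-(n\theta+Q_n)\,dt .
\]
Since $\int_0^\infty(e^{-r/k}-e^{-r/(k-1)})^2dr=1/(4k-2)$ for $k\ge2$, we have
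\begin{equation}\label{ZQ}
\E Z_n(t)^2+\E Q_n(t)^2\le K\eps^2s=O(s^{-1/2}).
\end{equation}
Fix $n$ and $t\le TN$. For $0\le t_0\le t$ and $0\le m\le N$, put $d=t-t_0$ and
\[
D(t_0,m)=Y_n(t_0)-Y_m(t_0)-\int_{t_0}^tQ_n(t')\,dt' .
\]
We claim that, uniformly in $n$ and $t$,
\begin{equation}\label{D}
\sup_{t_0,m}\frac{|D(t_0,m)|}{1+d+|m-n|}\to0\quad\text{in probability}.
\end{equation}

In both $Z_n$ and $Q_n$, the kernel applied to the stream of dam $i$ has supremum and total variation $O(1/(n-i+1))$. Thus, on the event \eqref{KMT}, replacing $X_i(t)-\theta t$ by $-\eps B_i(t)$ changes $Z_n$ and $Q_n$ by $O(se_N)=o(1)$, uniformly in $n$ and $t$. It therefore suffices to prove \eqref{D} for the Gaussian version of $D$.

Consider the box $d\le l$, $|m-n|\le l$. By \eqref{ZQ}, a change $\Delta m$ of $m$ changes $D$ by at most $K\eps s^{1/2}|\Delta m|$ in $L^2$. A change $\Delta t$ of $t_0$ changes $D$ by an integral of $Q_m$ and by the noise in a rectangle of area at most $l|\Delta t|$. The $L^2$ norm of this change is at most $K\eps(sl|\Delta t|)^{1/2}$. Dudley's bound gives $\E\sup|D|\le Ks^{-1/4}l$ on the box. For each fixed $\omega>0$, Borell's inequality then gives
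\[
\Pr\{\sup|D|>\omega l\}\le2\exp(-\omega^2s^{1/2}/K)
\]
for large $N$. Summation over the $O(s)$ values $l=1,2,4,\ldots\le2N$ proves \eqref{D}.

\smallskip
\textit{Step 3. The correction is small.} We show that, uniformly in $n$ and $t\le TN$,
\begin{equation}\label{close}
\varphi_n(t)-\psi_n(t)\to0\quad\text{in probability}.
\end{equation}
By \eqref{ZQ}, $Y_n(t)=o(N)$ in probability. So $\psi_n(t)\le(y_1+1)N$ with probability tending to one, and then the choice $t_0=t$ in \eqref{rule} gives $\varphi_n(t)\ge\psi_n(t)$.

For the upper bound, take a path $h$ on $[t_0,t]$ from $m$ to $n$, and put
\[
\mathcal E(h)=\psi_m(t_0)+\cA(h)-\psi_n(t).
\]
By \eqref{approx} and \eqref{D}, with probability tending to one, all such paths satisfy
\begin{multline}\label{excess}
\mathcal E(h)\le\eps W^\circ(h)-\tfrac12\TV(h)+w_n-w_m\\
-\int_{t_0}^ty(h/N)\,dt'+o(1)\big(1+d+\TV(h)\big).
\end{multline}
We have $y\ge3\eta$ and $w_n-w_m\le(\frac12-3\eta)\TV(h)$. If $d\le N^\gamma$, Corollary \ref{short} gives
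\[
\mathcal E(h)\le K_0\gamma^{3/2}\eta^{-1}d-2\eta\TV(h)-3\eta d+o(1)\big(1+d+\TV(h)\big).
\]
Choose $\gamma\in(0,1)$ with $K_0\gamma^{3/2}\le\eta^2$. Then $\mathcal E(h)\le o(1)$ for all paths with $d\le N^\gamma$. The same inequality with exponent $1$ in place of $\gamma$ shows that $\mathcal E(h)\le o(1)$ whenever $\TV(h)\ge Ad$, where $A=K_0\eta^{-2}$.

It remains to consider $N^\gamma<d\le TN$ and $\TV(h)<Ad$. Such a path stays within $ATN$ of $n$. Put $x=n/N$. Choose $T$ so small that, over any distance $AT$, the function $y$ varies by at most $\eta/2$ and $u$ varies by at most $\eta/(2A)$. By \eqref{targets},
\[
w_n-w_m-\int_{t_0}^ty(h/N)\,dt'\le u(x)(n-m)-y(x)d+\eta d+o(d).
\]
Extend $h$ backwards as a constant until its duration is an integer. By \eqref{rect}, this changes $\eps W^\circ(h)$ by $o(d)$. Proposition \ref{best}(a) holds simultaneously for all integer durations between $N^\gamma$ and $N$, and for them $\tau\le1+o(1)$. Taking $\omega=\eta$ there, and using \eqref{Lambda} and the evenness of $\Lambda_\tau$, we get
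\[
\eps W^\circ(h)-\tfrac12\TV(h)\le f(u(x))d-u(x)(n-m)+\eta d+o(d).
\]
Now \eqref{excess} gives $\mathcal E(h)\le(f(u(x))-y(x)+2\eta+o(1))d<0$. This proves \eqref{close}.

\smallskip
\textit{Step 4. Levels and shortage.} We have
\[
V_n-a_n=(\varphi_{n-1}-\psi_{n-1})-(\varphi_n-\psi_n)+Z_n .
\]
The left-hand side is bounded, so \eqref{ZQ} and \eqref{close} prove the statement about the levels.

They also give $\varphi_n(TN)+w_n=y_1TN+o(N)$ in probability for each $n$. The left-hand side is $1$-Lipschitz in $n$, and hence $\Xi/(TN)\to y_1$ in probability. Since $p_1=\E\Xi/(TN)$, it remains to bound $\Xi/N$ in $L^2$.

By \eqref{rule}, $0\le\Xi\le KN+\sup_h\cA(h)$. On the event \eqref{KMT},
\[
\sup_h\cA(h)\le KN+\sup_h\big[\eps W(h)-\tfrac14\TV(h)\big].
\]
The last supremum is nonnegative and has median $O(N)$, by Corollary \ref{short} and \eqref{rect}. The variances of its terms are at most $\eps^2N^2$, so its $L^2$ norm is $O(N)$. Outside the event \eqref{KMT}, we bound $\cA(h)$ by the total demand in the period, whose $L^4$ norm is $O(N^2L^2)$. That exceptional event has probability at most $(NL)^{-20}$, so its contribution vanishes.
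\end{proof}

\subsection{The least losses}
The following theorem is stated in the original units.

\begin{thm}\label{loss}
Assume \eqref{regime}, and let $C_N\to C\in\mathbb R$. The least long-run rates of shortage and overflow, which are attained by the classical rule, satisfy
\begin{align*}
p_1&=\big(\kappa+\max(-C,0)+o(1)\big)\frac{\sigma^2\ln^{3/2}N}L,\\
p_2&=\big(\kappa+\max(C,0)+o(1)\big)\frac{\sigma^2\ln^{3/2}N}L .
\end{align*}
\end{thm}

\begin{proof}
We work in the scaled units. Apply Lemma \ref{tracking} with $u=0$, $a_i=\frac12$ and $y_1=\kappa+\max(-C,0)+3\eta$, where $\eta$ is small. By Lemma \ref{cut}, the classical rule has $\limsup p_1\le\kappa+\max(-C,0)$.

Since $f\ge\kappa$, Lemma \ref{necessary} shows that every limit point $y_1$ of $p_1$ satisfies $y_1+Cx\ge\kappa$ on $[0,1]$. This is the opposite inequality. Finally, $p_2=p_1+C_N$.
\end{proof}

\section{Asymptotic theorem for the stationary levels}\label{Levels}

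Under the classical rule, the levels form a finite Markov chain. The empty state can be reached from every state, so the stationary distribution is unique. At critical load, the rule used in the proof of Theorem \ref{loss} holds almost every dam near half of its capacity, and its losses exceed the least ones by an arbitrarily small fraction. The rule that attains the least losses exactly behaves quite differently.

\begin{thm}\label{levels}
Assume \eqref{regime}, and let $C_N$ be bounded. In the stationary regime of the classical rule, for every $\zeta\in(0,\frac12)$,
\[
\lim_{N\to\infty}\frac1N\sum_{i=1}^N\Pr\{\zeta\le V_i\le1-\zeta\}=0,
\]
where the levels are measured as fractions of the capacity.
\end{thm}

\begin{proof}
Fix $\eta\in(0,\zeta^2)$. Call a dam \textit{regular} if every block of consecutive dams containing it has mean level in $[\eta,1-\eta]$.

The union of the blocks with mean level below $\eta$ can be covered by some of these blocks so that no dam is covered more than twice. This union therefore holds at most $2\eta N$ units of water, and at most $2\sqrt\eta N$ of its dams have $V_i\ge\sqrt\eta$. The same argument applies to free space. Hence at most $4\sqrt\eta N$ dams with levels in $[\zeta,1-\zeta]$ are not regular. Since $\eta$ is arbitrarily small, it suffices to prove that
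\begin{equation}\label{regular}
\pi_i:=\Pr\{\text{dam }i\text{ is regular}\}\to0
\end{equation}
uniformly in $\sqrt N\le i\le N-\sqrt N$.

Take the stationary chain on the whole time axis. The multiples of $s=\ln N$ are called \textit{grid times}. A grid time is \textit{good} if dam $i$ is regular at that time. At a good time $t$,
\[
\varphi_m(t)-\varphi_i(t)\le(\tfrac12-\eta)|m-i|+1\qquad\text{for all }m .
\]
Fix $\gamma\in(0,\frac12]$. For paths of duration at most $\sqrt N$, the drift term in \eqref{approx} is $o(1)\TV(h)$. Use the equality in Lemma \ref{cut}, relation \eqref{approx}, and Corollary \ref{short} with $\eta/2$ in place of $\eta$. With probability tending to one,
\begin{equation}\label{upperflow}
F_i(t+d)-F_i(t)\le K_1\gamma^{3/2}d
\end{equation}
for all good $t\in[0,\sqrt N]$ and all $d\in[s,N^\gamma]$. The constant $K_1=3K_0/\eta$ does not depend on $\gamma$.

Choose $b\in(0,\frac14]$ with $K_1(2b)^{3/2}\le\kappa/4$. Fix an integer $q$, and let $d_j$ be the least grid time not smaller than $N^{b^j}$, for $1\le j\le q+1$. We have $\Lambda_\tau(0)=-\kappa\tau^{3/2}$. Lemma \ref{cut} and Proposition \ref{best}(b), applied to paths from $i$ to $i$, show that with probability tending to one,
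\begin{equation}\label{lowerflow}
F_i(d_j)-F_i(0)\ge\tfrac12\kappa b^{3j/2}d_j .
\end{equation}

Let $j\le q$. Suppose that time $0$ is good, that \eqref{lowerflow} holds, and that \eqref{upperflow} holds for $\gamma=2b^j$ and $\gamma=2b^{j+1}$. Cut $[0,d_j]$ at the good times, and call a piece \textit{long} if its length exceeds $2d_{j+1}$. By \eqref{upperflow}, the pieces that are not long carry a total flow of at most
\[
K_1(2b^{j+1})^{3/2}d_j\le\tfrac14\kappa b^{3j/2}d_j .
\]
The long pieces must therefore carry at least $\frac14\kappa b^{3j/2}d_j$. Their flow per unit time is at most $K_1(2b^j)^{3/2}$, so their total length is at least $\kappa d_j/(12K_1)$.

For a grid time $t$, let $\mathcal T(t)\in[0,\infty]$ be the time since the last good time not later than $t$. At least half of the grid times in a long piece, its right end excluded, have $d_{j+1}\le\mathcal T(t)<d_j$. Taking expectations and using stationarity, we obtain
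\[
\Pr\{d_{j+1}\le\mathcal T(0)<d_j\}\ge\frac\kappa{24K_1}\big(\pi_i-o(1)\big).
\]
The events on the left are disjoint for $j=1,\ldots,q$. Thus $\pi_i\le24K_1/(\kappa q)+o(1)$. Since $q$ is arbitrary, \eqref{regular} follows.
\end{proof}

If $C_N\to0$, then Theorem \ref{loss} and Lemma \ref{necessary} force $u=0$. In that case, on every fixed fraction of the river, the expected proportions of almost full and of almost empty dams both tend to $\frac12$.

\section{A solution to the control problem and its properties}\label{Solution}

\begin{lem}\label{unique}
The function $\cJ$ in \eqref{cJ} is convex and has a unique minimizer $(y_1^*,y_2^*)$ in $[\kappa,\infty)^2$.
\end{lem}

\begin{proof}
If $\hat c$ is minimal at $\frac12$, then $\bar c$ is constant and the minimizer is $(\kappa,\kappa)$. Otherwise, by symmetry, we may assume that the least minimizer $a^*$ of $\hat c$ exceeds $\frac12$. Then
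\begin{equation}\label{cbar}
\bar c(y)=\hat c\big(\min(a^*,\tfrac12+\Psi(y))\big).
\end{equation}
The function $\hat c$ is convex and strictly decreasing on $[\frac12,a^*]$, and $\Psi$ is strictly concave. So $\bar c$ is convex, strictly convex up to $y^\circ=f(a^*-\frac12)\le\infty$, and constant afterwards. Hence $\cJ$ is convex. It is continuous and tends to infinity at infinity, so a minimizer exists.

Suppose that there are two minimizers. The corresponding affine flows differ at all points $x$ but at most one. By convexity, $\bar c$ must be affine between their values for almost every $x$. Thus both minimizers lie in $[y^\circ,\infty)^2$. On that set $\cJ$ is $j_1y_1+j_2y_2$ plus a constant, which has only one minimizer. This is a contradiction.
\end{proof}

Put $C^*=y_2^*-y_1^*$ and $\cJ^*=\cJ(y_1^*,y_2^*)$. The main result is as follows.

\begin{thm}\label{main}
Consider the cascade of Section \ref{Intro} under \eqref{regime}. Let $j_1,j_2>0$, and let $c$ be any continuous function on $[0,1]$.

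\textup{(1)} The infimum of $J$ over all demand rates and all rules, anticipating ones included, converges to $\cJ^*$.

\textup{(2)} For $\mu=\lambda\E\varsigma-C^*\Gamma/N$ there are nonanticipating rules with $J\to\cJ^*$.

\textup{(3)} Every sequence of demand rates and rules with $J\to\cJ^*$ has $C_N\to C^*$, that is,
\[
\rho_1=1+\big(C^*+o(1)\big)\frac{\sigma^2\ln^{3/2}N}{\lambda\E\varsigma\,NL}.
\]
\end{thm}

\begin{proof}
Consider any sequence of demand rates and rules with bounded $J$, and choose $p_1$ and $a_i$ as in \eqref{averages}. By Jensen's inequality,
\begin{equation}\label{Jlower}
J\ge j_1p_1+j_2(p_1+C_N)+\frac1N\sum_{i=1}^N\hat c(a_i).
\end{equation}
Both $p_1$ and $p_1+C_N$ are nonnegative, so $p_1$ and $C_N$ are bounded. Every subsequence therefore has a further subsequence that satisfies the assumptions of Lemma \ref{necessary}.

Put $y_2=y_1+C$. That lemma gives $y_1,y_2\ge\kappa$ and $|u(x)|\le\Psi(y_1+Cx)$ almost everywhere. Integrals of convex functions are weakly lower semicontinuous, so along the subsequence
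\[
\liminf J\ge j_1y_1+j_2y_2+\int_0^1\hat c(\tfrac12+u(x))\,dx\ge\cJ(y_1,y_2)\ge\cJ^* .
\]
This is the lower bound in (1). If $J\to\cJ^*$, then $(y_1,y_2)=(y_1^*,y_2^*)$ by Lemma \ref{unique}, which proves (3).

To prove (2), put $y^*(x)=y_1^*+C^*x$ and fix a minimizer $a^*$ of $\hat c$. Let $u^*(x)$ be the point of $[-\Psi(y^*(x)),\Psi(y^*(x))]$ nearest to $a^*-\frac12$. The function $u^*$ is continuous, and
\[
f(u^*)\le y^*,\qquad\hat c(\tfrac12+u^*)=\bar c(y^*).
\]
By the definition of $\hat c$, there are independent random variables $\xi_1,\ldots,\xi_N$, each taking at most two values in $[0,1]$, with
\[
\E\xi_i=\tfrac12+u^*(i/N),\qquad\E c(\xi_i)=\bar c(y^*(i/N)).
\]
For small $\eta$ put $a_i=\frac12+(1-6\eta)(\xi_i-\frac12)$ and $u=(1-6\eta)u^*$. By Hoeffding's inequality, we can fix realizations for which \eqref{targets} holds for all large $N$ and
\[
\frac1N\sum_{i=1}^Nc(\xi_i)\to\int_0^1\bar c(y^*(x))\,dx .
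\]
Lemma \ref{tracking} applies with $y_1=y_1^*+3\eta$ and $C=C^*$. Its rules satisfy
\[
\limsup J\le\cJ^*+3\eta(j_1+j_2)+\max_{|a-a'|\le3\eta}|c(a)-c(a')| .
\]
Letting $\eta$ tend to zero sufficiently slowly proves (2) and completes the proof of (1).
\end{proof}

The next corollary describes when the critical load is optimal.

\begin{cor}\label{sign}
We always have $(j_1-j_2)C^*\ge0$. If $j_1=j_2$, or if $\hat c$ is minimal at $\frac12$, then $C^*=0$. In all other cases $C^*\ne0$, provided that $c$ is continuously differentiable.
\end{cor}

\begin{proof}
The integral in \eqref{cJ} is symmetric in $y_1$ and $y_2$. Comparing $(y_1^*,y_2^*)$ with $(y_2^*,y_1^*)$ gives the first statement. Uniqueness then gives $C^*=0$ for $j_1=j_2$. If $\hat c$ is minimal at $\frac12$, the minimizer is $(\kappa,\kappa)$.

Now let $c$ be continuously differentiable, and suppose that $\hat c$ is not minimal at $\frac12$. Then $\hat c$ is continuously differentiable on $(0,1)$. By \eqref{cbar}, $\bar c$ is continuously differentiable on $(\kappa,\infty)$ and $\bar c'(\kappa+)=-\infty$. So $(\kappa,\kappa)$ is not the minimizer. If $y_1^*=y_2^*=y>\kappa$, the two first-order conditions give $j_1=-\bar c'(y)/2=j_2$.
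\end{proof}

\begin{cor}\label{classical}
Assume \eqref{regime}, and let $c$ be continuous and strictly convex. Then the classical rule has $\liminf J>\cJ^*$ for every sequence of demand rates.
\end{cor}

\begin{proof}
We may assume that the lower limit is finite. Pass to a subsequence along which it is attained and the assumptions of Lemma \ref{necessary} hold. Then $|u|<\frac12$ almost everywhere. By Theorem \ref{levels}, the water cost converges to
\[
\int_0^1\big[(\tfrac12-u)c(0)+(\tfrac12+u)c(1)\big]dx>\int_0^1c(\tfrac12+u)\,dx\ge\int_0^1\bar c(y_1+Cx)\,dx .
\]
Hence $\lim J>\cJ(y_1,y_1+C)\ge\cJ^*$.
\end{proof}

\section{Example of linear costs}\label{Example}

Let $c$ be linear, with $\Delta=c(0)-c(1)>0$, and put $c^*=(c(0)+c(1))/2$. Then $\bar c(y)=c^*-\Delta\Psi(y)$. A primitive of $\Psi$ is
\[
P(y)=y\Psi(y)-\frac\kappa{2\varpi}\operatorname{arcosh}\frac{y^2}{\kappa^2},
\]
so that, for $y_1\ne y_2$,
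\[
\cJ(y_1,y_2)=j_1y_1+j_2y_2+c^*-\Delta\,\frac{P(y_2)-P(y_1)}{y_2-y_1}.
\]
The rules of Theorem \ref{main}(2) can be taken to hold almost every dam near the fraction $\frac12+\Psi(y_1^*+C^*x)$ of its capacity, where $x=i/N$ is its position on the river. By Corollary \ref{sign}, $C^*$ has the sign of $j_1-j_2$, whatever the slope $\Delta$.

For $j_1=j_2=j$ the solution is explicit. Here $C^*=0$, and the common value $y$ of $y_1^*$ and $y_2^*$ solves $2j=\Delta\Psi'(y)$. Therefore
\[
y=\kappa\left[1+\Big(\frac\Delta{2j\varpi\kappa}\Big)^2\right]^{1/4},\qquad
\cJ^*=2jy+c^*-\Delta\Psi(y).
\]
In the example of \cite{A09}, where only the load of a single dam is chosen, decreasing water costs move the optimal load above $1$ when the two damage costs are balanced. In a long cascade with a free choice of the rule, the limiting optimal load remains critical. It is instead optimal to accept the larger losses $y\Gamma$, because a stronger flow along the river allows every dam to be kept fuller.

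\end{document}
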